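# Quadratic Networks with Ordinary Weight Decay Learn Modular Addition at Θ(n^{3/2}) Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained on part of the addition table modulo $n$ is observed to generalize only when the number $m$ of examples exceeds a critical value. In this paper, that value is determined up to an absolute constant for a standard model: a two-layer network with real weights and quadratic activation, fitted to one-hot labels with the least possible sum of squared weights. Let $n$ be odd and let $\kappa=m/n^{3/2}$. It is shown that the expected error of the global minimizers, on a scale from $0$ to $1$, is at most $C\kappa^{-1/3}$ and at least $1-C\kappa^{1/2}$. Thus the critical sample size is of order $n^{3/2}$, with no logarithmic factor. For the related real bilinear network, $Cn^{3/2}$ examples give exact recovery of the table. Weight decay induces a nonconvex penalty on these networks, and the proof rests on an approximate decomposability inequality for the weights themselves.

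## 1 Introduction

Power et al. [18] found that networks trained on a random part of a modular arithmetic table can generalize long after they have fitted the data. They called this "grokking." It requires a minimum amount of data, and it is helped greatly by weight decay. The generalizing networks compute with Fourier features [15]. Gromov [8] reproduced the effect in a two-layer network with quadratic activation and squared loss, and listed the computation of the critical amount of data among the open problems. Varma et al. [22] proposed that the critical size is the point at which memorizing the examples begins to cost more weight than representing the rule.

There are several rigorous results for the quadratic network. Morwani et al. [14] show that maximizing the margin in an $L_{2,3}$ norm on the *complete* table produces Fourier features. Mohamadi et al. [13] show that permutation-equivariant kernel methods need a constant fraction of the table, whereas networks with a large $\ell_\infty$-normalized margin generalize from $\tilde O(n^{5/3})$ examples. Tian [20] shows that $O(n\log n)$ examples preserve the Fourier features as *local* maxima of a single-neuron energy. That many examples also determine a group table information-theoretically [2]. None of these results says how many examples are needed before ordinary weight decay prefers a generalizing network to all others.

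The task can also be read as a completion problem [10]. The exact tensor completion theorems in [17, 25] use convex penalties and dual certificates. Weight decay on three factors instead induces an $\ell_{2/3}$ penalty on the sizes of the rank-one terms [4], so that convex duality does not identify its minimizers.

In this paper it is shown that the critical sample size for weight decay is of order $n^{3/2}$. This is also the order at which memorization stops being cheaper than the rule, in agreement with [22]. The proof that $n^{3/2}$ examples suffice has three parts.

1. The weight lying outside single-frequency neurons is bounded by the excess cost of the network plus an error in certain Fourier blocks.
2. If the sample has a suitable reconstruction property, this error is bounded by a small multiple of the same weight.
3. A random sample of size $Cn^{3/2}$ has the reconstruction property.

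Combining two such inequalities, with decomposability allowed to lose a constant factor, is a technique from compressed sensing; see [1] for norms, and [16] for exact decomposability. Here it shows that almost all of the weight is in single-frequency neurons. Uniform convergence is then needed only for the small remainder.

## 2 Preliminaries

Throughout, $n\ge3$ is odd, $G=\mathbb Z_n$, and $k=(n-1)/2$. The Euclidean norm is $\|\cdot\|$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$, and $\|\cdot\|_\infty$ is the largest modulus of an entry. We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$. The constants $K,K_1,K_2,\ldots$ are positive and absolute.

A **table** is a map from $G\times G$ to $\mathbb R^G$. We also regard it as a trilinear form, or as a matrix with rows indexed by $G\times G$ and columns by $G$. A scalar or vector function on $G\times G$ is **additive** if it has the form $f_1(a)+f_2(b)$. The addition table is $T(a,b)=e_{a+b}$.

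Let $\chi_\alpha(a)=n^{-1/2}e^{2\pi i\alpha a/n}$, and let $\hat x(\alpha)$ be the coefficients of $x$ in this basis. Let $V_0\subset\mathbb R^G$ consist of the constants. For each **frequency** $\omega\in\{1,\ldots,k\}$, let $V_\omega$ be the plane spanned by the real and imaginary parts of $\chi_\omega$. These spaces are orthogonal and span $\mathbb R^G$. A subscript $\omega$ on a vector denotes its projection onto $V_\omega$. Note that
$$\|x\|_\infty\le\sqrt{2/n}\,\|x\|\qquad(x\in V_\omega).\tag{1}$$

The convolution theorem gives $T(x,y,z)=\sqrt n\sum_\alpha\hat x(\alpha)\hat y(\alpha)\overline{\hat z(\alpha)}$. Therefore
$$T=T_0+\sqrt{n/2}\;M_0,\qquad M_0=\sum_{\omega=1}^k\tau_\omega,\tag{2}$$
where $T_0(a,b)=n^{-1}\mathbf 1$ and $\tau_\omega\in V_\omega^{\otimes3}$. Each $\tau_\omega$ is, up to isometries of its three factors, the real trilinear form
$$\tau(x,y,z)=\operatorname{Re}(xyz),\qquad x,y,z\in\mathbb C=\mathbb R^2.$$

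Finally, let $D_\omega$ be the orthogonal projection of $\mathbb R^{G\times G}$ onto $V_\omega\otimes V_\omega$. Put $D=\sum_{\omega\ge1}D_\omega$, and let $\mathcal A$ be its range.

## 3 Problem Formulation

A **network** is a list $\theta$ of **neurons** $\theta_j=(u_j,v_j,w_j)\in(\mathbb R^G)^3$, $j\le r$. Its **cost** is the usual weight decay penalty
$$\|\theta\|^2=\sum_j\big(\|u_j\|^2+\|v_j\|^2+\|w_j\|^2\big).$$
Define
$$Q_\theta(a,b)=\sum_j\big(u_j(a)+v_j(b)\big)^2w_j,\qquad B_\theta(a,b)=\sum_ju_j(a)v_j(b)\,w_j .$$
The **quadratic network** has output $F_\theta=Q_\theta$; this is the architecture of [8, 13, 14]. The **bilinear network** has output $F_\theta=T_0+B_\theta$, which amounts to centering the labels. We fix any width $r\ge2n^2$, so that there is room to memorize.

The sample $\Omega\subseteq G\times G$ contains each pair independently with probability $p=m/n^2$, where $1\le m\le n^2$. Put $\kappa=m/n^{3/2}$, so that $\kappa\le\sqrt n$. We study
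$$\hat\Theta=\operatorname*{argmin}_\theta\ \|\theta\|^2\quad\text{s.t.}\quad F_\theta=T\text{ on }\Omega.\tag{3}$$
As the weight decay coefficient tends to zero, every limit point of global minimizers of the penalized squared loss lies in $\hat\Theta$. The connection of such problems with grokking dynamics is studied in [12].

**Definition 1.** The **error** of a network is
$$\operatorname{err}(\theta)=\frac1{n^2}\sum_{a,b}\min\{\|F_\theta(a,b)-e_{a+b}\|,\,1\}.$$

The zero output has error $1$. An output at distance less than $1/\sqrt2$ from $e_c$ has its largest coordinate at $c$. Hence the misclassification rate is at most $\sqrt2\operatorname{err}(\theta)$.

## 4 Some Known Results

Besides the symmetrization and contraction inequalities for Rademacher sums [11], we use three facts.

**Fact 1** (Bernstein's inequality, [21, Theorem 1.6]). Let $X_i$ be independent centered $d_1\times d_2$ matrices with $\|X_i\|_{op}\le\beta$. Suppose $\sum\mathbb EX_iX_i^*$ and $\sum\mathbb EX_i^*X_i$ have norm at most $v$. Then
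$$\Pr\Big\{\Big\|\sum X_i\Big\|_{op}\ge t\Big\}\le(d_1+d_2)\exp\Big(-\frac{t^2}{2v+2\beta t/3}\Big).$$

**Fact 2** ([3, Corollary 3.12 and Remark 3.13]). Let an $n\times n$ matrix $X$ have independent centered entries bounded by $1$, with variances at most $q$, where $qn\ge\log n$. Then $\|X\|_{op}\lesssim\sqrt{qn}$, both in expectation and with probability at least $1-n^{-10}$.

**Fact 3** ([7, 24] and [23, Section 8.3]). Let $P_1,\ldots,P_N$ be polynomials of degree at most four on $\mathbb R^d$. The sets $\{i:P_i(z)>0\}$, $z\in\mathbb R^d$, form a class of VC dimension $O(d)$. Consequently, for independent random signs $\epsilon_i$,
$$\mathbb E\sup_z\Big|\sum_{i:P_i(z)>0}\epsilon_i\Big|\lesssim\sqrt{dN}.$$

## 5 Main Results

**Theorem 1.** *There is an absolute constant $C$ such that, for the quadratic network,*
$$\mathbb E\max_{\theta\in\hat\Theta}\operatorname{err}(\theta)\le C\kappa^{-1/3},\tag{4}$$
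$$\mathbb E\min_{\theta\in\hat\Theta}\operatorname{err}(\theta)\ge1-C\kappa^{1/2}.\tag{5}$$

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for the bilinear network. If $\kappa\ge C$, then with probability at least $1-1/n$, every $\theta\in\hat\Theta$ satisfies $F_\theta=T$ and has exactly $3k$ nonzero neurons. Moreover, (5) holds for all $\kappa$.*

The positive parts of both theorems come from one deterministic statement, for which two definitions are needed.

**Definition 2.** A network is **pure** if each neuron has all three of its vectors in a single $V_\omega$ with $\omega\ge1$, and each frequency is used by at most three nonzero neurons.

**Definition 3.** The set $\Omega$ has the **reconstruction property** with constant $\varepsilon$ if there is a linear map $E:\mathbb R^{G\times G}\to\mathcal A$ such that:

- (R1) $(D+E)M$ depends only on the entries of $M$ in $\Omega$.
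- (R2) For $u\in V_\pi$ and $v\in V_{\pi'}$, we have $D_\omega E(u\otimes v)=0$ unless $0,\pi,\pi',\omega$ are all distinct.
- (R3) $\|E(u\otimes v)\|_F\le\varepsilon\|u\|\|v\|$ for all $u,v$.

By (R2), the map $D+E$ is the identity on $\mathcal A$ and annihilates additive matrices.

A **planar network** is a finite list $\vartheta$ of triples $\vartheta_j=(x_j,y_j,z_j)$ of vectors in $\mathbb R^2$. Write $c(\vartheta)=\|\vartheta\|^2$ and $\delta(\vartheta)=\|\sum_jx_j\otimes y_j\otimes z_j-\tau\|_F$. Let $R$ be the infimum of $c$ subject to $\delta=0$.

**Theorem 3.** *There are absolute constants $\varepsilon_0,K>0$ with the following property. Suppose $\Omega$ has the reconstruction property with constant $\varepsilon_0$. Suppose $B_\theta-M_0$ agrees on $\Omega$ with an additive table, and let $\sigma=\|\theta\|^2-kR$. Then $\theta=\theta^\circ+\theta'$, where $\theta^\circ$ is pure and*
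$$\max_j\|\theta_j^\circ\|^2\le2R,\qquad\|\theta'\|^2\le K\sigma.$$

Two observations explain the proof. First, the cost splits exactly over frequencies, so it does not penalize a neuron for serving several of them. Such sharing has to be detected through the cross terms that it creates. Second, the output of a neuron is cubic in its size, while its cost is quadratic. Thus (R3) is of no use for very large neurons, and these are controlled through rank instead.

The proof requires four lemmas. The first two concern a single frequency.

**Lemma 1.** *(a) We have $1\le R\le3\cdot48^{1/3}$, and there is a $K_1$ such that $c\ge R-K_1\delta$ for every planar network.*

*(b) Suppose $c=R$, $\delta=0$, and no neuron is zero. Then there are exactly three neurons, $\|x_j\|=\|y_j\|=\|z_j\|$ for each of them, and the matrices $x_j\otimes y_j$ are linearly independent.*

**Proof:** Put $\lambda_j=\|x_j\|\|y_j\|\|z_j\|$ and $S=\sum_j\lambda_j^{2/3}$. Then $c\ge3S$, with equality exactly when the three norms in each neuron agree. Equality can always be arranged without changing the tensor.

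Every real trilinear form on $\mathbb C\times\mathbb C\times\mathbb C$ is uniquely
$$\operatorname{Re}(m_0xyz+m_1\bar xyz+m_2x\bar yz+m_3xy\bar z).$$
The coefficient vector of $\tau$ is $(1,0,0,0)$. The four coefficients of neuron $j$ all have modulus $\lambda_j/4$. So $\delta=0$ implies $\sum\lambda_j\ge4$, and hence $R\ge1$. Also $\tau=\frac43\sum_{\zeta^3=1}\zeta\otimes\zeta\otimes\zeta$ (compare [5]), and for this representation $S=48^{1/3}$.

For $s\in\mathbb C^4$, consider the substitution
$$x\mapsto x+s_0x+s_1\bar x,\qquad y\mapsto y+s_2\bar y,\qquad z\mapsto z+s_3\bar z.$$
It changes the coefficient vector $(1,0,0,0)+\mu$ into $(1,0,0,0)+\mu+s+O(\|\mu\|^2+\|s\|^2)$. By the implicit function theorem, for small $\mu$ there is an $s=-\mu+O(\|\mu\|^2)$ for which the result is $\tau$. The substitution multiplies each $\lambda_j$ by at most $1+\|s\|_1+O(\|s\|^2)$. Hence every planar network with coefficient vector $(1,0,0,0)+\mu$, with $\mu$ small, satisfies
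$$R\le3S\big(1+\tfrac23\|\mu\|_1+O(\|\mu\|^2)\big).\tag{6}$$
This proves (a) for small $\delta$. For the remaining $\delta$, enlarge $K_1$ until $R-K_1\delta\le0$.

In case (b) we have $R=c\ge3S\ge R$. So the three norms in each neuron agree, and $S\le48^{1/3}$. Decrease one $\lambda_j$ by a small $t>0$, which gives $\|\mu\|_1=t$. The first-order terms in (6) show that $\lambda_j^{-1/3}\le S$. Thus $\lambda_j\ge1/48$ for every $j$.

Arrange the $\lambda_j$ in decreasing order. For a unit vector $x\perp x_1$, the matrix $\tau(x,\cdot,\cdot)$ has nuclear norm $2$, so $\sum_{j\ge2}\lambda_j\ge2$. If also $y\perp y_2$ is a unit vector, then $\|\tau(x,y,\cdot)\|=1$, so $\sum_{j\ge3}\lambda_j\ge1$. This argument also shows that every representation of $\tau$ has at least three terms.

Suppose there is a fourth neuron. Then every tail sum of $(\lambda_j)$ is at least the corresponding tail sum of $(2,1,47/48,1/48)$. Now
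$$\sum_j\min\{\lambda_j,t\}=\min_{i\ge1}\Big[(i-1)t+\sum_{j\ge i}\lambda_j\Big],\qquad\lambda^{2/3}=\frac29\int_0^\infty\min\{\lambda,t\}\,t^{-4/3}\,dt.$$
It follows that
$$S\ge2^{2/3}+1+(47/48)^{2/3}+48^{-2/3}>3.64>48^{1/3},$$
a contradiction. Finally, a linear dependence among the three $x_j\otimes y_j$ would give a representation with two terms. ∎

Define the **defect** of a planar network by $d=c-R+2K_1\delta$. Lemma 1 gives $d\ge K_1\delta$ and $d\ge|c-R|$.

**Lemma 2.** *The infimum $R$ is attained with three neurons. Moreover, there is a $K_2$ such that every planar network with $d\le1/K_2$ has a set $J$ of three neurons, called its **core**, with the following properties:*

1. $\sum_{j\notin J}\|\vartheta_j\|^2\le2d$.
2. $\|z_j\|\ge1/K_2$ *for* $j\in J$.
3. *The matrix with columns $x_j\otimes y_j$, $j\in J$, has least singular value at least $1/K_2$.*

**Proof:** Let $J=\{j:\|\vartheta_j\|>1/(2K_1)\}$, and let $s$ be the cost of the other neurons. Deleting them increases $\delta$ by at most $s/(2K_1)$. By Lemma 1(a), $c-s\ge R-K_1\delta-s/2$, so $s\le2d$.

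Consider any sequence of planar networks with $d\to0$. The sets $J$ have bounded size. Along a subsequence, the networks restricted to $J$ converge to a network as in Lemma 1(b). This proves attainment. Far enough along that subsequence, $|J|=3$ and the quantities in properties 2 and 3 are bounded away from zero. If no $K_2$ worked, counterexamples for $K_2=1,2,\ldots$ would contradict this. ∎

We now construct the splitting in Theorem 3. Fix an integer $N\ge1$, to be chosen later. Let $L_i=2^{i+1}\sqrt R$, let $h_i$ be the number of neurons with $\|\theta_j\|>L_i$, and let $\rho_0$ be the cost of the neurons with $\|\theta_j\|>L_0$. Summing a geometric series gives $\sum_{i=1}^NL_i^2h_i\le2\rho_0$. Choose $L=L_i$ and $h=h_i$, with $1\le i\le N$, such that $L^2h\le2\rho_0/N$. The $h$ neurons of norm greater than $L$ are **heavy**, and the others are **light**.

The projections $\theta_{j\omega}$ of the light neurons form a planar network for each frequency $\omega$. Denote its cost, error and defect by $c_\omega,\delta_\omega,d_\omega$. Call $\omega$

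- **tame** if $c_\omega\le2R$;
- **regular** if it is tame and $d_\omega\le1/K_2$, in which case it has a core $J_\omega$;
- **clean** if it is regular and $J_\omega$ is disjoint from the core of every other regular frequency.

Set $\theta_j^\circ=\theta_{j\omega}$ if $j\in J_\omega$ for a clean $\omega$, and $\theta_j^\circ=0$ otherwise. Then $\theta^\circ$ is pure and $\|\theta_j^\circ\|^2\le2R$. Put $\theta'=\theta-\theta^\circ$ and $\rho=\|\theta'\|^2$. Since $\theta_j^\circ\perp\theta_j'$, a neuron with $\|\theta_j\|^2>4R$ has at least half of its cost in $\theta'$. Hence $\rho_0\le2\rho$, and
$$h\le L^2h\le4\rho/N.\tag{7}$$

The matrices below have row blocks $V_\omega\otimes V_\omega$ and column blocks $V_\pi$, and *only blocks with both frequencies tame are retained*. Define
$$\Delta=\sum_{j\text{ light}}D(u_j\otimes v_j)\,w_j^{\mathsf T}-M_0.$$
Let $\nu$ be the infimum of $\|\Delta_1\|_*+\|\Delta_2\|_F^2$ over all splittings $\Delta=\Delta_1+\Delta_2$ in which the diagonal blocks of $\Delta_2$ vanish.

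The next lemma is the decomposability inequality. It makes no use of the sample.

**Lemma 3.** *There are $K_3,K_4$, independent of $N$, such that $\rho\le K_3\sigma+K_4\nu$.*

**Proof:** Fix a splitting $\Delta=\Delta_1+\Delta_2$ as above. Recall that if some blocks of a matrix lie in distinct block rows and distinct block columns, then their nuclear norms sum to at most that of the matrix. In particular,
$$\sum_{\omega\text{ tame}}\delta_\omega=\sum_{\omega\text{ tame}}\|\Delta_{\omega\omega}\|_F\le\|\Delta_1\|_*.$$

Let $\rho_1$ be the sum of the cost of the heavy neurons, the cost of the light neurons in $V_0$, and the $c_\omega$ of the frequencies that are not tame. For the latter, $c_\omega-R\ge c_\omega/2$. Therefore $\sigma\ge\rho_1/2+\sum_{\rm tame}(c_\omega-R)$, and so
$$X:=\rho_1+\sum_{\omega\text{ tame}}d_\omega\le2\sigma+4K_1\|\Delta_1\|_*.\tag{8}$$

A clean frequency contributes at most $2d_\omega$ to the cost of the light neurons in $\theta'$. A tame frequency that is not regular contributes at most $2R\le2RK_2d_\omega$. Let $\mathcal S$ be the set of regular frequencies that are not clean. Then
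$$\rho\lesssim X+|\mathcal S|.\tag{9}$$

For each neuron, arrange in a cycle the regular frequencies whose cores contain it. Every $\omega\in\mathcal S$ lies on a cycle of length at least two. Let $\pi=\pi(\omega)$ be its successor on one such cycle. Since a core has three elements, each value of $\pi$ occurs at most three times. Now
$$\Delta_{\omega\pi}=\sum_{j\text{ light}}(u_{j\omega}\otimes v_{j\omega})\,w_{j\pi}^{\mathsf T}.$$
The terms with $j\in J_\omega$ have a sum of Frobenius norm at least $K_2^{-2}$. This follows from property 3 for $\omega$ and property 2 for $\pi$, because $J_\omega$ meets $J_\pi$. The other terms have total norm at most $2d_\omega\sqrt{2R}$. Thus at least one of $d_\omega$, $\|(\Delta_1)_{\omega\pi}\|_F$ and $\|(\Delta_2)_{\omega\pi}\|_F$ exceeds a positive absolute constant, and
$$1\lesssim d_\omega+\|(\Delta_1)_{\omega\pi}\|_*+\|(\Delta_2)_{\omega\pi}\|_F^2.$$
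The positions $(\omega,\pi(\omega))$ split into three families, each having distinct rows and distinct columns. Summing over $\mathcal S$ gives $|\mathcal S|\lesssim X+\|\Delta_1\|_*+\|\Delta_2\|_F^2$. Combine this with (8) and (9), and take the infimum over splittings. ∎

**Lemma 4.** *Suppose $\Omega$ has the reconstruction property with constant $\varepsilon\le1$, and $B_\theta-M_0$ agrees on $\Omega$ with an additive table. Then $\nu\le K_5(N^{-1/2}+2^N\varepsilon)\rho$.*

**Proof:** Applying $D+E$ to each output coordinate gives
$$\sum_j(D+E)(u_j\otimes v_j)\,w_j^{\mathsf T}=M_0.$$
Let $\Gamma=\sum_{j\text{ light}}E(u_j\otimes v_j)w_j^{\mathsf T}$. Then $\Delta+\Gamma$ is minus the contribution of the heavy neurons, so it has rank at most $h$.

First consider $\Delta$. Let $P$ and $W$ have columns $D(u_j\otimes v_j)$ and $w_j$ for light $j$, restricted to tame blocks. Define $P^\circ,W^\circ$ from $\theta^\circ$ in the same way. Then
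$$\Delta=(P^\circ W^{\circ\mathsf T}-M_0)+P(W-W^\circ)^{\mathsf T}+(P-P^\circ)W^{\circ\mathsf T}.\tag{10}$$
Both $W^\circ$ and the first term of (10) are block diagonal with bounded blocks, so their operator norms are $\lesssim1$. The $(\omega,j)$ block of $P$ has norm at most $\|\theta_{j\omega}\|^2$. These numbers have row sums at most $2R$ and column sums at most $L^2$, so Schur's test gives $\|P\|_{op}\lesssim L$. The $(\omega,j)$ block of $P-P^\circ$ is $u'_{j\omega}\otimes v'_{j\omega}$, whence $\|P-P^\circ\|_F^2\le2R\rho$. Also $\|W-W^\circ\|_F^2\le\rho$. So the last two terms of (10) have Frobenius norm $\lesssim L\sqrt\rho$.

Next expand $\Gamma$ according to $\theta=\theta^\circ+\theta'$. The terms containing $u_j^\circ\otimes v_j^\circ$ vanish by (R2). Put
$$\Gamma_2=\sum_jE(u_j^\circ\otimes v_j'+u_j'\otimes v_j^\circ)\,w_j^{\circ\mathsf T},\qquad\Gamma_1=\Gamma-\Gamma_2.$$
The diagonal blocks of $\Gamma_2$ vanish by (R2). By (R3) and the bound on $W^\circ$, we have $\|\Gamma_2\|_F\lesssim\varepsilon\sqrt\rho$. Every term of $\Gamma_1$ has two primed factors and a third factor of norm at most $L$. Hence $\|\Gamma_1\|_*\lesssim\varepsilon L\rho$.

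The nuclear norm of $\Delta+\Gamma$ is the sum of its $h$ largest singular values. This sum is subadditive, and it is bounded by each of $h\|\cdot\|_{op}$, $\sqrt h\|\cdot\|_F$ and $\|\cdot\|_*$. Using (7), we obtain
$$\|\Delta+\Gamma\|_*\lesssim h+L\sqrt{h\rho}+\varepsilon L\rho\lesssim(N^{-1/2}+2^N\varepsilon)\rho.$$
Now take $\Delta_1=(\Delta+\Gamma)-\Gamma_1$ and $\Delta_2=-\Gamma_2$. ∎

**Proof of Theorem 3:** Choose first $N$ and then $\varepsilon_0\le1$ so that $K_4K_5(N^{-1/2}+2^N\varepsilon_0)\le1/2$. Lemmas 3 and 4 give $\rho\le K_3\sigma+\rho/2$. Hence $\rho\le2K_3\sigma$. ∎

## 6 Special Cases

In this section Theorem 3 is applied to the two architectures. We assume throughout that $\Omega$ has the reconstruction property with constant $\varepsilon_0$. By Lemma 2, there is a pure network $\theta^\star$ with $B_{\theta^\star}=M_0$ and cost $R$ in each frequency.

**Lemma 5.** *For the bilinear network, every $\theta\in\hat\Theta$ satisfies $F_\theta=T$ and has exactly $3k$ nonzero neurons.*

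**Proof:** Let $s^3=\sqrt{n/2}$. By (2), the network $s\theta^\star$ is feasible. So Theorem 3 applies to $\theta/s$ with $\sigma\le0$, and $\theta$ is pure. Each output coordinate of $F_\theta-T$ therefore lies in $\mathcal A$. It vanishes on $\Omega$, so it is zero by (R1) and (R2). Each frequency uses at most three neurons, and $\tau_\omega$ needs at least three. ∎

For the quadratic network, the squares $u_j(a)^2$ and $v_j(b)^2$ must be cancelled, and this leaves a remainder. To control it, assume $\kappa\ge1$ and put
$$k_0=\lceil\sqrt n\,\kappa^{1/3}\rceil,\qquad\phi(t)=\min\{|t|,1\}.$$
Write $\langle f\rangle=n^{-2}\sum_{a,b}f(a,b)$ and $\langle f\rangle_\Omega=m^{-1}\sum_\Omega f(a,b)$. Let $\mathcal M$ consist of all sums of an element of $\mathcal A$, an additive matrix, and a matrix of rank at most $2k_0$. With $\phi$ and $|\cdot|$ acting entrywise, define
$$U_1=\sup_{M\in\mathcal M}\big(\langle\phi(M)\rangle-\langle\phi(M)\rangle_\Omega\big),\qquad U_2=\sup_{\|Y\|_*\le1}\big(\langle|Y|\rangle_\Omega-\langle|Y|\rangle\big).$$

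**Lemma 6.** *Suppose also that each row and column of $\Omega$ contains at most $2pn$ pairs. For the quadratic network, every $\theta\in\hat\Theta$ satisfies*
$$\operatorname{err}(\theta)\lesssim\kappa^{-1/3}+U_1+n^{5/4}U_2.$$

**Proof:** Let $s^3=\sqrt{n/8}$. By (2),
$$Q_{s\theta^\star}(a,b)=T(a,b)-n^{-1}\mathbf 1+f_1(a)+f_2(b),$$
where $f_1$ and $f_2$ collect the squared terms. By (1), each frequency contributes a vector of norm $\lesssim n^{-1/2}$ to $f_1(a)$. These vectors are orthogonal, so $\|f_1(a)\|\lesssim1$. The same holds for $f_2$.

Adjoin the $2n$ neurons $(e_a,0,n^{-1}\mathbf 1-f_1(a))$ and $(0,e_b,-f_2(b))$. The result computes $T$ at cost $s^2kR+O(n)$. Since $Q_\theta-2B_\theta$ is additive, Theorem 3 applies to $\theta/s$. After scaling back, we have $\theta=\theta^\circ+\theta'$ with $\theta^\circ$ pure and
$$\|\theta_j^\circ\|\lesssim n^{1/6},\qquad\|\theta'\|^2\lesssim n.\tag{11}$$

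Number the neurons in decreasing order of $\|\theta_j'\|$. Write $H=Q_\theta-T=H_0+H_1+H_2$, where
$$H_1=2\sum_j(u_j'\otimes v_j^\circ+u_j^\circ\otimes v_j')\otimes w_j^\circ.$$
The table $H_2$ consists of the terms of $2B_\theta$ with exactly two primed factors, together with the terms with three primed factors and $j>k_0$. The table $H_0$ is the rest.

Let $g$ be a standard Gaussian vector in $\mathbb R^G$, and write $H^g(a,b)=g^{\mathsf T}H(a,b)$. The table $H_0$ consists of an additive table, $-T$, terms containing $u_j^\circ\otimes v_j^\circ$, and at most $k_0$ further rank-one terms. So $H_0^g$ is the sum of an element of $\mathcal A$, an additive matrix, and a matrix of rank at most $k_0$.

By purity, (1) and (11),
$$\|H_1(a,b)\|^2\lesssim n^{-1/3}\sum_j\big(u_j'(a)^2+v_j'(b)^2\big).$$
The hypothesis on rows and columns and the Cauchy–Schwarz inequality now give
$$\mathbb E_g\big(\langle|H_1^g|\rangle+\langle|H_1^g|\rangle_\Omega\big)\lesssim n^{-1/6}\le\kappa^{-1/3}.\tag{12}$$

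For $j>k_0$ we have $\|\theta_j'\|\le\|\theta'\|/\sqrt{k_0}$. Since $\sqrt n\le k_0\le2n^{2/3}$, it follows from (11) that
$$\mathbb E_g\|H_2^g\|_*\lesssim n^{7/6}+n^{3/2}k_0^{-1/2}\lesssim n^{3/2}k_0^{-1/2}\le n^{5/4}.\tag{13}$$
Move the $k_0$ leading terms of the singular value decomposition of $H_2^g$ into $H_0^g$. This gives $H^g=M+Y+H_1^g$, with $M\in\mathcal M$, $\|Y\|_*\le\|H_2^g\|_*$ and $\|Y\|_F\le\|H_2^g\|_*/\sqrt{k_0}$. Hence
$$\mathbb E_g\langle|Y|\rangle\le\mathbb E_g\|Y\|_F/n\lesssim\sqrt n/k_0\le\kappa^{-1/3}.\tag{14}$$

On $\Omega$ we have $H^g=0$, so $|M|\le|Y|+|H_1^g|$ there. Therefore
$$\langle\phi(H^g)\rangle\le\langle\phi(M)\rangle+\langle|Y|+|H_1^g|\rangle\le U_1+U_2\|Y\|_*+2\langle|Y|\rangle+\langle|H_1^g|\rangle+\langle|H_1^g|\rangle_\Omega.$$
Finally, $\min\{\|z\|,1\}\lesssim\mathbb E_g\phi(g^{\mathsf T}z)$ for every $z$. Take expectations over $g$ and use (12)–(14). ∎

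## 7 Sample Sizes

It remains to find how large a random sample must be to have the reconstruction property, and to treat smaller samples.

**Theorem 4.** *For each $\varepsilon>0$ there is a $C_\varepsilon$ such that, if $\kappa\ge C_\varepsilon$, then $\Omega$ has the reconstruction property with constant $\varepsilon$ with probability at least $1-1/n$.*

In the proof, $q=\kappa_0n^{-1/2}$, where $\kappa_0\ge1$ is fixed and $n$ is large. The symbols $O$, $o$ and $\tilde O$ may depend on $\kappa_0$, and $\tilde O$ hides powers of $\log n$. Constants in $\lesssim$ remain absolute. For a real matrix $A$, define
$$\|A\|_\triangle=\max_\pm\ \sup_{\|u\|,\|v\|,\|z\|\le1}\Big|\sum_{a,b}A(a,b)u(a)v(b)z(a\pm b)\Big|.$$
The next lemma uses a discrepancy argument of the kind found in [6].

**Lemma 7.** *Let $\Omega_1$ contain each pair independently with probability $q$. With probability $1-O(n^{-2})$, we have $\|\mathbf 1_{\Omega_1}-q\|_\triangle\le220$.*

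**Proof:** Fix the sign. Form a hypergraph on three copies of $G$, with edges $(a,b,a\pm b)$ for $(a,b)\in\Omega_1$. Any two coordinates of an edge determine the third, so the three copies play the same role. Let $s_0=\lceil n^{1/8}\rceil$.

A set of $s$ vertices with at most $s_0$ in some copy contains at most $s_0s$ possible edges. The probability that it spans at least $8s$ edges is at most $(s_0q)^{8s}$. Since $(s_0q)^8=O(n^{-3})$ and there are at most $(3n)^s$ such sets, with probability $1-O(n^{-2})$ this happens for none of them.

Suppose one of $u,v,z$ has at most $s_0$ nonzero entries. In the hypergraph induced on the three supports, every nonempty induced subhypergraph has a vertex of degree at most $24$. Remove such vertices one at a time, assigning to each its remaining edges. This divides the edges into $72$ classes, in each of which the edges have distinct coordinates in one fixed copy. If that copy is the first, then
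$$\sum_{(a,b,c)\text{ in the class}}|u(a)v(b)z(c)|\le\Big(\sum u(a)^2\Big)^{1/2}\Big(\sum v(b)^2z(c)^2\Big)^{1/2}\le1,$$
and the other copies are treated alike. The constant $q$ contributes at most $q\sqrt{s_0}\le1$. So the trilinear sum is at most $73$ in modulus.

We may therefore remove the $s_0$ largest entries from each of $u,v,z$ at a total price of $219$. Divide the remaining entries of each vector into those ranked in $(s,2s]$ by magnitude, for $s=s_0,2s_0,4s_0,\ldots$. Each piece has at most $s$ entries, all bounded by $s^{-1/2}$. By multilinearity it suffices to bound $|\Sigma|/\sqrt{s_1s_2s_3}$, where $\Sigma$ is the trilinear sum for three $\{0,\pm1\}$-vectors with supports of sizes at most $s_1,s_2,s_3$. We may assume $s_0\le s_1\le s_2\le s_3$.

The sum $\Sigma$ has at most $s_1s_2$ independent terms. Fact 1 and a union bound over all three vectors give the first estimate below. Counting the edges that meet both of the first two supports, with a union bound over these supports only, gives the second:
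$$|\Sigma|\lesssim\sqrt{qs_1s_2s_3\log n}+s_3\log n,\qquad|\Sigma|\lesssim qs_1s_2+s_2\log n.$$
Both hold for all choices with probability $1-O(n^{-2})$. Use the first if $s_3\le qs_1s_2$, and the second otherwise. In either case,
$$|\Sigma|/\sqrt{s_1s_2s_3}\lesssim(\sqrt q+s_0^{-1/2})\log n.$$
There are $O(\log^3n)$ triples of pieces, so their total is $o(1)$. ∎

**Proof of Theorem 4:** The matrices $\psi_{(\alpha,\beta)}=\chi_\alpha\otimes\chi_\beta$ form an orthonormal basis of $\mathbb C^{G\times G}$. Let $I=\{(\gamma,\pm\gamma):\gamma\ne0\}$. For $i=(\gamma,\pm\gamma)$, let $\Pi_i$ be the orthogonal projection onto the span of those $\psi_{(\alpha,\beta)}$ with
$$\beta=\pm\alpha,\quad\text{or}\quad\alpha\in\{0,\pm\gamma\},\quad\text{or}\quad\beta\in\{0,\pm\gamma\}.$$
There are at most $8n$ of them. So the entries of $\Pi_i$ are bounded by $8/n$, and its rows have norm at most $\sqrt{8/n}$.

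We shall find matrices $Y_i$ supported on $\Omega$ with $\Pi_iY_i=\psi_i$, and put
$$EM=\operatorname{Re}\sum_{i\in I}\langle M,Y_i-\psi_i\rangle\psi_i.$$
Then (R1) and (R2) hold. Regard a family $Z=(Z_i)_{i\in I}$ as a matrix with rows indexed by $G\times G$ and columns by $I$, and set
$$[Z]=\sup_{\|u\|,\|v\|\le1}\Big(\sum_i|\langle u\otimes v,Z_i\rangle|^2\Big)^{1/2}\le\|Z\|_{op},$$
where $u,v$ are real. For (R3) it is enough that $[Y-\psi]\le\varepsilon$.

*Construction.* We use the golfing scheme of [9]. If $p\ge6q$, we may assume that $\Omega$ contains six independent samples $\Omega_t$ of density $q$. Let $\xi_t=q^{-1}\mathbf 1_{\Omega_t}-1$, acting by entrywise multiplication on functions of $(a,b)$. Define
$$Z_i^0=\psi_i,\qquad Z_i^t=-\Pi_i(\xi_tZ_i^{t-1})\quad(1\le t\le5).$$
Below we use Lemma 7 twice, and $O(n^3)$ other estimates that each fail with probability $O(n^{-10})$.

If $U,V$ are independent of $\xi_t$, have at most $n^2$ columns, and have row norms at most $\varphi_U,\varphi_V$, then Fact 1 gives
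$$\|U^*\xi_tV\|_{op}=\tilde O\big(q^{-1/2}(\varphi_U\|V\|_{op}+\varphi_V\|U\|_{op})+q^{-1}\varphi_U\varphi_V\big).\tag{15}$$
In particular, $\|\Pi_i\xi_6\Pi_i\|_{op}\le1/2$. So there is a $\bar Z_i$ in the range of $\Pi_i$ with $\Pi_i((1+\xi_6)\bar Z_i)=Z_i^5$ and $\|\bar Z_i\|_F\le2\|Z_i^5\|_F$. Put
$$Y_i=\sum_{t=1}^5(1+\xi_t)Z_i^{t-1}+(1+\xi_6)\bar Z_i.$$
This matrix is supported on $\Omega$, and $\Pi_iY_i=\psi_i$ by telescoping. We bound the six terms of $Y-\psi$.

*The last three terms.* The scalar case of Fact 1 gives $\|Z^t\|_\infty=\tilde O(n^{-1/4})\|Z^{t-1}\|_\infty$. Hence
$$\|Z^t\|_\infty=\tilde O(n^{-1-t/4}),\qquad\|\bar Z\|_\infty\lesssim\sqrt n\,\|Z^5\|_\infty=\tilde O(n^{-7/4}).\tag{16}$$
The row and column sums of $1+\xi_t$ are at most $2n$. Thus $[(1+\xi_t)Z]\lesssim n^{3/2}\|Z\|_\infty$ for every $Z$. The terms containing $Z^3,Z^4,\bar Z$ are therefore $o(1)$.

*The first term.* Parseval's identity gives $[A\psi]\le\sqrt{2/n}\,\|A\|_\triangle$ for every real $A$. By Lemma 7, $[\xi_1\psi]\lesssim1/\kappa_0$.

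*The second term.* Since $(1+\xi_t)^2=(1+\xi_t)/q$, taking $U=V=Z$ in (15) gives, for $Z$ independent of $\xi_t$,
$$[(1+\xi_t)Z]\le q^{-1/2}\|Z^*(1+\xi_t)Z\|_{op}^{1/2}\lesssim q^{-1/2}\|Z\|_{op}+\tilde O(n\|Z\|_\infty).\tag{17}$$
To estimate operator norms, write $\Pi_i=\Pi_\bullet+\Pi_i'+\Pi_i''$. Here $\Pi_\bullet$ corresponds to the four lines $\alpha=0$, $\beta=0$, $\beta=\pm\alpha$. The projections $\Pi_i'$ and $\Pi_i''$ correspond to the remaining points with $\alpha=\pm\gamma$ and with $\beta=\pm\gamma$, respectively.

The ranges of the $\Pi_i'$ are orthogonal for different pairs $\{\pm\gamma\}$, and four indices share each pair. So a family whose $i$-th column lies in the range of $\Pi_i'$ has operator norm at most twice its largest column norm. The same holds for $\Pi_i''$. For both projections, the image of $\xi_1\psi_i$ has norm at most $\sqrt2\|\xi_1\|_{op}/n\lesssim(qn)^{-1/2}$, by Fact 2.

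Next, $\Pi_\bullet=\sum_\ell\Pi_\ell-3\Pi_{\rm const}$. Here $\ell$ ranges over the forms $a,b,a+b,a-b$, the map $\Pi_\ell$ averages over the level sets of $\ell$, and $\Pi_{\rm const}$ averages over $G\times G$. Consider the indices $i$ of one sign, for which $\psi_i$ is a function of $\ell'=a\pm b$. If $\ell\ne\ell'$, then $(\ell,\ell')$ is a coordinate system on $G\times G$, because $n$ is odd. Let $\xi^{\ell,\ell'}$ be the matrix of $\xi_1$ in these coordinates. A unit combination of these $\psi_i$ has the form $y(\ell')/\sqrt n$ with $\|y\|=1$, and Fact 2 gives
$$\big\|\Pi_\ell\big(\xi_1\,y(\ell')/\sqrt n\big)\big\|_F=\|\xi^{\ell,\ell'}y\|/n\lesssim(qn)^{-1/2}.$$
The same bound holds for $\Pi_{\rm const}=\Pi_{\rm const}\Pi_\ell$.

The remaining case $\ell=\ell'$ contributes to $Z^1$ the family $\Xi_i=-(\Pi_{\ell'}\xi_1)\psi_i$. By Fact 1, $\|\Pi_{\ell'}\xi_1\|_\infty=\tilde O(n^{-1/4})$. Hence $\|\Xi\|_{op}=\tilde O(n^{-1/4})$ and $\|\Xi\|_\infty=\tilde O(n^{-5/4})$. As $\Pi_{\ell'}\xi_1$ is a function of $\ell'$, Parseval's identity and Lemma 7 give
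$$[(1+\xi_2)\Xi]\le\tilde O(n^{-1/4})\,n^{-1/2}\|1+\xi_2\|_\triangle=o(1),$$
where we also used $\|1\|_\triangle\le\sqrt n$. We have shown that $\|Z^1-\Xi\|_{op}\lesssim(qn)^{-1/2}$. Applying (17) to $Z^1-\Xi$ yields $[(1+\xi_2)Z^1]\lesssim1/\kappa_0+o(1)$.

*The third term.* We know that $\|Z^1\|_{op}=\tilde O(n^{-1/4})$, and the rows of $Z^1$ have norm $\tilde O(n^{-3/4})$. So (15) gives $\|\Pi_\bullet\xi_2Z^1\|_{op}=\tilde O(n^{-1/2})$. The $\Pi_i'$ and $\Pi_i''$ parts of $Z^2$ have operator norm at most $2n\|Z^2\|_\infty=\tilde O(n^{-1/2})$. By (17), $[(1+\xi_3)Z^2]=o(1)$.

Altogether, $[Y-\psi]\lesssim1/\kappa_0+o(1)$ with probability $1-O(n^{-2})$. Choose $\kappa_0$ and then $n_0$ so that, for $n\ge n_0$, we have $[Y-\psi]\le\varepsilon$ with probability at least $1-1/n$. Since $\kappa\le\sqrt n$, the constant $C_\varepsilon=\max\{6\kappa_0,\sqrt{n_0}\}$ suffices. ∎

For small samples, we show that memorization is cheap and that no cheap network is accurate.

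**Lemma 8.** *For either architecture, if $\kappa\le1$, then the optimal value of (3) has expectation $\lesssim n^{4/3}\kappa^{2/3}$.*

**Proof:** Say that distinct examples $(a,b),(a',b')\in\Omega$ *conflict* if they have the same sum and at least one of $(a,b')$, $(a',b)$ lies in $\Omega$. Color the examples greedily with positive integers, so that conflicting examples get different colors. The color of an example is at most one plus its number of conflicts. Let $s_{c,i}$ be the number of examples with sum $c$ and color $i$. Then
$$\mathbb E\sum_{c,i}i\,s_{c,i}\le m(1+2p^2n)\le3m.$$

For each nonempty class, of size $s=s_{c,i}$, use one neuron. Let $u$ and $v$ be $s^{-1/6}$ times the indicators of the rows and columns of the class, and let $w=s^{1/3}e_c$. No other example lies in the corresponding rectangle, so $B_\theta=T$ on $\Omega$. By Hölder's inequality, the cost is
$$3\sum_{c,i}s_{c,i}^{2/3}\le3\Big(\sum_{c,i}i^{-2}\Big)^{1/3}\Big(\sum_{c,i}i\,s_{c,i}\Big)^{2/3}.$$
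Its expectation is $\lesssim n^{1/3}m^{2/3}=n^{4/3}\kappa^{2/3}$.

For the bilinear network, replace $e_c$ by $e_c-n^{-1}\mathbf 1$. For the quadratic network, replace each neuron by the two neurons $(u,v,w/4)$ and $(u,-v,-w/4)$. At most $2n^2$ neurons are used, and the cost at most doubles. ∎

**Lemma 9.** *For either architecture, every network satisfies $1-\operatorname{err}(\theta)\le(5\|\theta\|^{3/2}+1)/n$.*

**Proof:** Let $\tilde F$ be $Q_\theta$ or $B_\theta$, according to the architecture. Let $S$ be the set of pairs with $\|F_\theta(a,b)-e_{a+b}\|<1$, and define
$$M=\frac1n\sum_{(a,b)\in S}e_{a+b}\,\tilde F(a,b)^{\mathsf T}.$$
Then $\operatorname{tr}M\ge n(1-\operatorname{err}(\theta))-1$. Every row of $M$ has norm at most $3$, so $\|M\|_F\le3\sqrt n$.

The activation of neuron $j$ is bounded in modulus by $2u_j(a)^2+2v_j(b)^2$. Therefore $M=\sum_jy_jw_j^{\mathsf T}$ with $\|y_j\|_\infty\le2\|\theta_j\|^2/n$. For $t>0$, let $\Pi$ project onto the span of the $w_j$ with $\|\theta_j\|>t$. Its rank is at most $\|\theta\|^2/t^2$. Thus
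$$\operatorname{tr}M\le\|M\|_F\|\Pi\|_F+\|M(I-\Pi)\|_*\le\frac{3\sqrt n\,\|\theta\|}t+\frac{2t\|\theta\|^2}{\sqrt n}.$$
If $\theta\ne0$, take $t^2=n/\|\theta\|$. If $\theta=0$, then $M=0$. ∎

**Proof of Theorems 1 and 2:** For $\kappa\le1$, Lemma 8 and Jensen's inequality show that the common norm of the minimizers satisfies $\mathbb E\|\theta\|^{3/2}\lesssim n\kappa^{1/2}$. Also $1/n\le\kappa^{1/2}$, because $m\ge1$. So Lemma 9 gives (5) for both architectures. For $\kappa>1$, (5) is trivial. The rest of Theorem 2 follows from Theorem 4 and Lemma 5.

For (4), we may assume that $\kappa\ge\max\{1,C_{\varepsilon_0}\}$. By Theorem 4 and Fact 1, the hypotheses of Lemma 6 fail with probability $\lesssim1/n\le\kappa^{-1/3}$. It remains to bound the nonnegative quantities $U_1$ and $U_2$, which is done as for matrix completion in [19].

We have $\phi(t)=\int_0^1\mathbf 1\{t^2>s^2\}\,ds$. The entries of a matrix in $\mathcal M$ are quadratic polynomials in $\lesssim nk_0$ parameters. Symmetrization and Fact 3 give
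$$\mathbb EU_1\lesssim m^{-1}\,\mathbb E\sqrt{nk_0|\Omega|}\le\sqrt{nk_0/m}\lesssim\kappa^{-1/3}.$$
Let $X$ have independent random signs on $\Omega$ and zeros elsewhere. Symmetrization, contraction and Fact 2 give
$$\mathbb EU_2\lesssim m^{-1}\,\mathbb E\|X\|_{op}\lesssim\sqrt{pn}/m=n^{-5/4}\kappa^{-1/2}.$$
Substituting these bounds into Lemma 6 proves (4). ∎

## 8 Conclusions

We have shown that the minimum weight decay interpolants of modular addition pass from failure to success at a sample size of order $n^{3/2}$. This holds for the real quadratic network, and with exact recovery for the real bilinear network. In particular, weight decay needs polynomially more examples than the $O(n\log n)$ that make Fourier features locally stable.

The results concern global minimizers, and they do not assert that gradient descent finds one. The lower bound concerns the output vectors, and it leaves open how often their largest coordinate is correct below the threshold. Other natural questions are whether the transition occurs at a sharp value of $\kappa$, and what happens under the cross-entropy loss.
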